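# When is a Mean Field Control System Minimum Phase?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a population of Markovian agents is steered by one broadcast signal, performance is limited by the zeros of the linearized mean field model. For the relative entropy design studied by Bušić and Meyn, this linearization is minimum phase if the agents are reversible. The pool pump model that motivated the design is not reversible, and there the property was observed only numerically.

This paper gives a theory of the zeros that does not need reversibility. Let $G$ be the transfer function, and $S$ the power spectral density of the output of one agent.

(i) For irreducible agents with finitely many states, the possible pairs $(G,S)$ are characterized exactly. Every stable, strictly proper, real rational $G$ with $G(0)>0$ occurs. The right half plane zeros obey a sum rule: they are bounded by the error in estimating the solution of Poisson's equation linearly from the agent's past output.

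(ii) Such an agent gives no zeros in the open right half plane, for any utility function, if and only if its semigroup makes all variances convex in time. A similar exact condition is found for positive realness.

(iii) Consider the pool model with switching rates that are bounded, and bounded away from zero at large ages. Its linearization at the nominal equilibrium is minimum phase whenever the on and off durations have the same law up to a shift. In general, a phase inequality is necessary and sufficient for the absence of open right half plane zeros under all lockout times. If each duration is a positive lockout followed by an exponential time, the *nonlinear* zero dynamics converge exponentially from every initial law with a bounded density and unlocked pumps in both modes.

## I. Introduction

Mean field control replaces a large population by a single deterministic input-output system. In demand response, the input is a signal broadcast to many electric loads and the output is their average power consumption. How well this output can track a reference depends on the zeros of the system.

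Meyn, Barooah, Bušić, Chen and Ehren [2] designed such a system for residential pool pumps, using Todorov's relative entropy formulation of optimal control [4]. They found numerically that the linearization was minimum phase. Bušić and Meyn [1] asked for the reason, and that question is the subject of this paper.

Their model is as follows. Each agent is a Markov process with generator $\mathcal D_{\zeta_t}$, where $\zeta_t\in\mathbb R$ is the broadcast signal. The distribution $\mu_t$ of the population and the output $y_t$ satisfy

$$\frac{d}{dt}\mu_t=\mu_t\mathcal D_{\zeta_t},\qquad y_t=\mu_t(\mathcal U),\tag{1}$$

for a utility function $\mathcal U$. Let $\pi$ be the invariant law of the nominal generator $\mathcal D=\mathcal D_0$, and put $\widetilde{\mathcal U}=\mathcal U-\pi(\mathcal U)$. The linearization of (1) at $\mu=\pi$, $\zeta=0$ has transfer function

$$G(s)=\pi\,\mathcal D_0'\,(sI-\mathcal D)^{-1}\widetilde{\mathcal U},\tag{2}$$

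where $\mathcal D_0'$ is the derivative in $\zeta$. We call $G$ *minimum phase* if it has no zero with $\operatorname{Re}s\ge0$, and *weakly minimum phase* if it has none with $\operatorname{Re}s>0$.

Let $X$ be the stationary nominal process, and $S$ the power spectral density of $Y_t=\widetilde{\mathcal U}(X_t)$. The main theorem of [1] states that $\operatorname{Re}G(j\omega)=S(\omega)$ when $X$ is reversible. This does not apply to a pool pump, whose state includes the time since its last switch. The same paper exhibits a non-reversible chain with a right half plane zero. It asks for more general conditions for the positive real and minimum phase properties, and whether there is a link with Kalman's frequency domain description of optimal regulators [5].

We first find the counterpart of Kalman's theorem. It shows that optimality alone allows any stable, strictly proper, rational $G$ with $G(0)>0$. What restricts the zeros is the information carried by the output. Let $h$ be the zero mean solution of Poisson's equation $\mathcal Dh=-\widetilde{\mathcal U}$, and let $\hat h$ be the best linear estimate of $h(X_0)$ from $\{Y_t:t\le0\}$. For every irreducible finite chain we prove that

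$$2\sum_k\frac1{z_k}+\frac1{2\pi}\int_{-\infty}^{\infty}\log\frac{S(0)S(\omega)}{|G(j\omega)|^2}\,\frac{d\omega}{\omega^2}=\frac{\mathsf E[(h(X_0)-\hat h)^2]}{S(0)}.\tag{3}$$

Here $z_k$ are the zeros of $G$ in the open right half plane, counted with multiplicity, and the integrand is nonnegative. In the absence of imaginary zeros, $2\sum_k1/z_k$ is the infimum of the integrated squared error in tracking a unit step [6]. Thus the tracking error of the linearized population is bounded by an estimation error for one individual.

We then determine which chains are weakly minimum phase, or positive real, for every utility. Finally we turn to the pool model. Its minimum phase property is explained by the renewal structure and a symmetry between the two modes, and can fail without that symmetry. The discrete time version covers the symmetric model of [2].

The closest later work in control is [3], which obtains a positive real linearization for non-reversible chains by replacing the optimal design with a different one. Here the design is left unchanged. The inequality $|G(j\omega)|^2\le S(0)S(\omega)$ is a case of Dechant's fluctuation-response inequality [7], and the formula for $S$ in Prop. II.1 is known; see [8]. Our contribution on this point is the converse. Bounds on the departure from the reversible response, in terms of entropy production, are given in [9]. The integral in (3) is of the type studied by Middleton [10]. For linear Gaussian models, the relation between minimum phase spectral factors and prediction is classical [11].

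Sec. II expresses $G$ and $S$ through one quadratic form. Sec. III contains the results for finite chains, and Sec. IV those for the pool model. Open questions are collected in Sec. V.

## II. The controlled generator and its linearization

In this section and the next, the state space $\mathsf X$ is finite, $\mathcal D$ is irreducible, and $\mathcal U$ is real and not constant. We write $P^t=e^{t\mathcal D}$.

An agent maximizes the long run average of $\zeta\,\mathcal U$ minus its relative entropy rate with respect to the nominal process. As shown in [1], the optimal generator is

$$\mathcal D_\zeta(x,x')=\mathcal D(x,x')\frac{v_\zeta(x')}{v_\zeta(x)}\quad(x\ne x'),\qquad(\mathcal D+\zeta\,\mathcal U)v_\zeta=\Lambda_\zeta v_\zeta,\quad v_\zeta>0.\tag{4}$$

We take (4) as the definition of the design. Applying it to the nominal generator $\mathcal D_\zeta$ with parameter $\eta$ gives $\mathcal D_{\zeta+\eta}$. The results below therefore apply at any constant input, with $\mathcal D_\zeta$ in place of $\mathcal D$.

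Put $\langle f,g\rangle=\sum_x\pi(x)f(x)g(x)$, and define the Dirichlet form

$$\mathcal E(f,g)=\tfrac12\sum_{x,x'}\pi(x)\mathcal D(x,x')[f(x')-f(x)][g(x')-g(x)]=-\tfrac12\big[\langle\mathcal Df,g\rangle+\langle f,\mathcal Dg\rangle\big].$$

Both forms are extended bilinearly to complex functions. On functions with zero mean, $\mathcal E(f,\bar g)$ is an inner product, and the eigenvalues of $\mathcal D$ have negative real part. On this subspace we set

$$Z=-\mathcal D^{-1},\qquad h=Z\widetilde{\mathcal U},\qquad h_s=(sI-\mathcal D)^{-1}\widetilde{\mathcal U}=(I+sZ)^{-1}h.\tag{5}$$

**Proposition II.1.** *For $\operatorname{Re}s\ge0$ and $\omega\in\mathbb R$,*

$$G(s)=2\mathcal E(h,h_s),\qquad S(\omega)=2\mathcal E(h_{j\omega},\overline{h_{j\omega}}).\tag{6}$$

*In particular $S>0$, $G(0)=S(0)$, and $|G(j\omega)|^2\le S(0)S(\omega)$.*

*Proof of Prop. II.1.* Differentiate the eigenvector equation at $\zeta=0$, where $v_0=1$. This gives $\mathcal Dv_0'+\mathcal U=\Lambda_0'$, so $v_0'-h$ is constant. Hence $\mathcal D_0'(x,x')=\mathcal D(x,x')[h(x')-h(x)]$ for $x\neq x'$. Consequently $\pi\mathcal D_0'g=2\mathcal E(h,g)$ for every $g$, which proves the first formula.

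The covariance of $Y$ is $\langle\widetilde{\mathcal U},P^{|t|}\widetilde{\mathcal U}\rangle$, so $S(\omega)=2\operatorname{Re}\langle\widetilde{\mathcal U},\overline{h_{j\omega}}\rangle$. Substituting $\widetilde{\mathcal U}=(j\omega I-\mathcal D)h_{j\omega}$ gives the second formula. The last inequality is Cauchy–Schwarz. $\square$

## III. Zeros of the linear approximation

The first theorem lists all the constraints that optimality imposes.

**Theorem III.1.** *Let $G$ be real rational and strictly proper, with all poles in the open left half plane. Let $S$ be real rational and even, with no real poles and with $S(\infty)=0$. The pair $(G,S)$ arises from an irreducible finite chain and a non-constant utility if and only if $G(0)=S(0)>0$ and one of the following holds:*

*(a) For some $\beta>0$ and all $\omega\in\mathbb R$,*
$$S(0)S(\omega)-|G(j\omega)|^2\ge\frac{\beta\,\omega^2}{(1+\omega^2)^2}.$$

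*(b) $G(s)=G(0)\lambda/(s+\lambda)$ for some $\lambda>0$, and $S(0)S(\omega)=|G(j\omega)|^2$ for all $\omega$.*

Thus every such $G$ with $G(0)>0$ occurs: for any $\varepsilon>0$, take

$$S(\omega)=\frac{|G(j\omega)|^2}{G(0)}+\frac{\varepsilon\,\omega^2}{(1+\omega^2)^2}.\tag{7}$$

The second theorem identifies what is needed to produce right half plane zeros.

**Theorem III.2.** *The identity (3) holds for every irreducible finite chain and non-constant utility. If $\tau$ denotes its right hand side, then $2\sum_k1/z_k\le\tau$. In particular, when $\tau>0$ there is no zero in the disc $|s-1/\tau|<1/\tau$.*

The bound is sharp for every $G$. With the choice (7), the integral in (3) tends to zero as $\varepsilon\downarrow0$, by dominated convergence.

The third theorem gives the exact replacements for reversibility when the utility is arbitrary.

**Theorem III.3.** *Let $\mathcal D$ be an irreducible generator on a finite set.*

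*(i) $G$ is weakly minimum phase for every non-constant $\mathcal U$ if and only if $\mathcal E(f,\mathcal Df)\le0$ for all real $f$. If the inequality is strict for non-constant $f$, then $G$ is minimum phase for every such $\mathcal U$.*

*(ii) $\operatorname{Re}G(j\omega)\ge0$ for all $\omega$ and all $\mathcal U$ if and only if $\mathcal E(f,\mathcal D^2f)\ge0$ for all real $f$.*

The second derivative of $t\mapsto\operatorname{Var}_\pi(P^tf)$ is $-4\mathcal E(P^tf,\mathcal DP^tf)$. So the condition in (i) says that all variances decay convexly. It is an integrated form of the Bakry–Émery condition of nonnegative curvature [12].

As an example, suppose that $\mathcal D$ is normal in $L^2(\pi)$, with nonzero eigenvalues $-\lambda_k$. If $f$ has coefficients $f_k$ in an orthonormal eigenbasis, then

$$\mathcal E(f,\mathcal Df)=-\sum_k(\operatorname{Re}\lambda_k)^2|f_k|^2,\qquad\mathcal E(f,\mathcal D^2f)=\sum_k\operatorname{Re}\lambda_k\,\operatorname{Re}(\lambda_k^2)\,|f_k|^2 .$$

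Such a chain is minimum phase for every utility. It is positive real for every utility exactly when $|\arg\lambda_k|\le\pi/4$ for all $k$. Consider a load that moves around a one-way cycle of $d$ states at constant rate, so that $\max_k|\arg\lambda_k|=\pi/2-\pi/d$. It is minimum phase for every non-constant power profile, and positive real for all profiles if and only if $d\le4$.

The three theorems are proved in turn.

### A. Realization by a finite chain

The main step is to reproduce the linear drift and noise covariance of a Gaussian model exactly on a finite state space.

**Lemma III.4.** *Let $F$ be a real $n\times n$ Hurwitz matrix, and let $Q$ be real and positive definite. There are an irreducible generator on a finite set $\mathsf X$ and a zero mean function $\xi\colon\mathsf X\to\mathbb R^n$ such that $\mathcal D\xi=F\xi$ and $2\mathcal E(\xi_i,\xi_k)=Q_{ik}$.*

*Proof.* The equation $F\Sigma+\Sigma F^T+Q=0$ has a positive definite solution. After a linear change of coordinates we may assume $\Sigma=I$, so that $F+F^T=-Q$. It then suffices to obtain $\mathcal D\xi=F\xi$, $\pi(\xi)=0$ and $\pi(\xi\xi^T)=I$.

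Since $F+F^T$ is negative definite, we can choose $\eta>0$ and $\delta\in(0,1)$ such that $M=(I+\eta F)/(1-\delta)$ has operator norm at most one. In a singular value decomposition of $M$, replace each singular value by a random sign with that mean. This gives a random orthogonal matrix $O$ with $\mathsf E[O]=M$.

Let $V$ be independent of $O$ and uniform on the sphere of radius $\sqrt n$, and put $V'=OV$. Then $V$ and $V'$ have the same law, with mean zero and covariance $I$, and $\mathsf E[V'\mid V]=MV$.

Partition the sphere into finitely many cells of positive measure and diameter at most $\varepsilon$. Let $\mathsf X$ be the set of cells, and define

$$\pi(x)=\mathsf P\{V\in x\},\qquad P_1(x,x')=\mathsf P\{V'\in x'\mid V\in x\}.$$

Then $\pi P_1=\pi$. The function $\xi^0(x)=\mathsf E[V\mid V\in x]$ has mean zero and covariance $\Sigma_0=I+O(\varepsilon)$. Hence $\xi=\Sigma_0^{-1/2}\xi^0$ has mean zero and covariance $I$, and $\xi(x)$ is within $O(\varepsilon)$ of every point of the cell $x$. The error $e=M\xi-P_1\xi$ is therefore uniformly $O(\varepsilon)$, and it has mean zero.

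To remove this error, set

$$P(x,x')=(1-\delta)P_1(x,x')+\pi(x')\big[\delta+(1-\delta)\,e(x)^T\xi(x')\big].$$

All entries are positive for small $\varepsilon$. The rows sum to one because $\pi(\xi)=0$, and $\pi P=\pi$ because $\pi(e)=0$. Finally,

$$P\xi=(1-\delta)(P_1\xi+e)=(I+\eta F)\xi .$$

The generator $\mathcal D=(P-I)/\eta$ has the required properties. $\square$

*Proof of Thm. III.1.* For necessity, put $\Gamma(g)=\mathcal E(h,h)\mathcal E(g,\bar g)-|\mathcal E(h,g)|^2$. This vanishes only for multiples of $h$, and is unchanged when a multiple of $h$ is added to $g$. By (6) and the identity $h_s=h-s(I+sZ)^{-1}Zh$,

$$S(0)S(\omega)-|G(j\omega)|^2=4\Gamma(h_{j\omega})=4\omega^2\,\Gamma\big((I+j\omega Z)^{-1}Zh\big).$$

If $\mathcal Dh=-\lambda h$, then $h_s=\lambda h/(s+\lambda)$ and (b) holds.

Otherwise $h$ and $Zh$ are linearly independent. Then $Zh$ is never a multiple of $h+j\omega Zh$, so the last factor above is positive and continuous on $\mathbb R$. Moreover $\omega^2\Gamma(h_{j\omega})\to\Gamma(\widetilde{\mathcal U})>0$ as $|\omega|\to\infty$. These two facts give (a).

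For sufficiency in case (b), take two states, both jump rates equal to $\lambda/2$, and $\mathcal U=\pm\sqrt{\lambda G(0)/2}$.

In case (a), put $\kappa=\sqrt{S(0)}$. Choose a monic real Hurwitz polynomial $p$, of degree $n$ say, such that $p(s)G(s)$ and $|p(j\omega)|^2S(\omega)$ are polynomials. Let $(c,F)$ be an observable pair, with $c$ a row vector and $\det(sI-F)=p(s)$. Put $\psi(s)=c(sI-F)^{-1}$. Every strictly proper real rational function with denominator $p$ equals $\psi(s)b$ for some $b\in\mathbb R^n$. In particular $G(s)=\kappa\,\psi(s)b_1$, with $\psi(0)b_1=\kappa$.

Let $\Pi$ be the orthogonal projection onto the complement of $\psi(0)^T$. The function $\|\psi(j\omega)\Pi\|^2$ is $O(\omega^2)$ at zero and $O(\omega^{-2})$ at infinity. By (a), for small $\varepsilon>0$,

$$S(\omega)-|\psi(j\omega)b_1|^2-\varepsilon\|\psi(j\omega)\Pi\|^2\ge0 .$$

The left side is an even polynomial of degree less than $2n$, divided by $|p(j\omega)|^2$. By spectral factorization it equals $|\psi(j\omega)b_2|^2$ for some real $b_2$. It vanishes at $\omega=0$, so $\psi(0)b_2=0$.

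The matrix $Q=b_1b_1^T+b_2b_2^T+\varepsilon\Pi$ is positive definite, since $\psi(0)b_1\ne0$. By construction,

$$\psi(s)Q\psi(0)^T=G(s),\qquad\psi(j\omega)Q\psi(-j\omega)^T=S(\omega).$$

Apply Lemma III.4 to $(F,Q)$ and take $\mathcal U=c\,\xi$. Then $h_s=\psi(s)\xi$, and (6) shows that this model has transfer function $G$ and spectral density $S$. $\square$

### B. Prediction and zeros

*Proof of Thm. III.2.* The function $S$ is rational and positive, and vanishes at infinity. So $S(\omega)=|W(j\omega)|^2$, where $W$ is real rational and strictly proper, has all poles and zeros in the open left half plane, and satisfies $W(0)=\kappa:=\sqrt{S(0)}$. Let $w$ be its impulse response.

We use the Wold representation [11]. There is a process $\nu$ with orthogonal increments of unit variance rate such that $Y_t=\int_{-\infty}^tw(t-u)\,d\nu_u$. The increments of $\nu$ on $(-\infty,0]$ have the same closed linear span as $\{Y_t:t\le0\}$.

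For $t\ge0$, the Markov property shows that $P^t\widetilde{\mathcal U}(X_0)$ and $Y_t$ have the same projection on this span, namely $\int_{-\infty}^0w(t-u)\,d\nu_u$. Since $h=\int_0^\infty P^t\widetilde{\mathcal U}\,dt$, we obtain

$$\mathsf E[\hat h^2]=\int_0^\infty\Big(\int_u^\infty w(t)\,dt\Big)^2du=\int_0^\infty\!\!\int_0^\infty\min(u,v)\,w(u)w(v)\,du\,dv .$$

The same representation gives

$$K:=\int_0^\infty t\,\mathsf E[Y_0Y_t]\,dt=\frac12\int_0^\infty\!\!\int_0^\infty|u-v|\,w(u)w(v)\,du\,dv .$$

Because $\min(u,v)+\frac12|u-v|=\frac12(u+v)$, it follows that

$$\mathsf E[\hat h^2]+K=-W(0)W'(0).$$

On the other hand, $Zh=\int_0^\infty tP^t\widetilde{\mathcal U}\,dt$. So (5) and (6) give

$$-G'(0)=2\mathcal E(h,Zh)=\langle\widetilde{\mathcal U},Zh\rangle+\langle h,h\rangle=K+\mathsf E[h(X_0)^2].$$

The ratio $\Theta=G/(\kappa W)$ therefore satisfies $\Theta(0)=1$ and

$$-\Theta'(0)=\kappa^{-2}\big(\mathsf E[h(X_0)^2]-\mathsf E[\hat h^2]\big)=\tau .$$

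Write $\Theta(s)=\prod_i(1-\alpha_is)/\prod_l(1+\beta_ls)$, where $\operatorname{Re}\beta_l>0$. The $\alpha_i$ with positive real part are the numbers $1/z_k$. Differentiating at zero gives

$$\tau=\sum_i\operatorname{Re}\alpha_i+\sum_l\operatorname{Re}\beta_l .$$

Next, for every complex $\alpha$,

$$\frac1{2\pi}\int_{-\infty}^\infty\log|1+\alpha^2\omega^2|\,\frac{d\omega}{\omega^2}=|\operatorname{Re}\alpha| .$$

This is elementary for $\alpha>0$, and extends by analytic continuation, continuity and symmetry. Since $|\Theta(j\omega)|^2=\Theta(j\omega)\Theta(-j\omega)$, the integral term in (3) equals

$$\sum_l\operatorname{Re}\beta_l-\sum_i|\operatorname{Re}\alpha_i|=\tau-2\sum_k\frac1{z_k}.$$

This is (3). The integrand is nonnegative by Prop. II.1, so $2\sum_k1/z_k\le\tau$. The disc in the statement is the set where $\operatorname{Re}(1/s)>\tau/2$. $\square$

### C. Conditions valid for every utility

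*Proof of Thm. III.3.* All functions may be taken to have zero mean. With $f=Zg$, the condition in (i) reads $\mathcal E(Zg,g)\ge0$ for all real $g$.

Suppose that $G(s)=0$ with $\operatorname{Re}s\ge0$, so that $s\ne0$. Write $g=h_s=g_1+jg_2$ with $g_1,g_2$ real. Since $h=g+sZg$ is real,

$$0=\mathcal E(h,\bar g)=\mathcal E(g,\bar g)+s\,\mathcal E(Zg,\bar g).$$

Consequently

$$-\operatorname{Re}\frac1s=\frac{\mathcal E(Zg_1,g_1)+\mathcal E(Zg_2,g_2)}{\mathcal E(g,\bar g)} .$$

The condition excludes $\operatorname{Re}s>0$, and its strict form also excludes $\operatorname{Re}s=0$.

Conversely, suppose that $\mathcal E(Zg,g)<0$ for some real $g$. Take $s=-\mathcal E(g,g)/\mathcal E(Zg,g)>0$ and $\mathcal U=(sI-\mathcal D)g$. Then $h_s=g$, and $G(s)=2\mathcal E(g+sZg,g)=0$. This proves (i).

For (ii), let $g=\operatorname{Re}h_{j\omega}=(I+\omega^2Z^2)^{-1}h$. Then

$$\operatorname{Re}G(j\omega)=2\mathcal E(g,g)+2\omega^2\mathcal E(Z^2g,g).$$

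For each fixed $\omega$, the function $g$ ranges over all nonzero real functions with zero mean as $\mathcal U$ varies. So the right side is always nonnegative if and only if $\mathcal E(Z^2g,g)\ge0$ for all $g$. Put $f=Z^2g$ to conclude. $\square$

## IV. The pool model

We now take the continuous time pool model described in [1]. The state is $(\pm,\tau)$, where $+$ means on, $-$ means off, and $\tau\ge0$ now denotes the time since the last switch. The pump jumps from $(\pm,\tau)$ to $(\mp,0)$ at rate $q_\pm(\tau)$. The utility is the indicator of the on mode. Throughout this section we assume:

**(A)** The rates $q_\pm$ are bounded and measurable, and $\liminf_{\tau\to\infty}q_\pm(\tau)>0$.

Let $T_\pm$ be the durations of the two modes. Put $m_\pm=\mathsf E[T_\pm]$, $m=m_++m_-$, and $\phi_\pm(s)=\mathsf E[e^{-sT_\pm}]$. The time remaining at age $\tau$ has mean and transform

$$r_\pm(\tau)=\mathsf E[T_\pm-\tau\mid T_\pm>\tau],\qquad\rho_\pm(s,\tau)=\mathsf E[e^{-s(T_\pm-\tau)}\mid T_\pm>\tau].$$

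The zeros will be described through the functions

$$a_\pm(s)=\mathsf E\big[r_\pm(T_\pm)\,\{1-\rho_\pm(s,T_\pm)\}\big].\tag{8}$$

The durations have densities, so $|\phi_\pm|<1$ and $|\rho_\pm|<1$ when $\operatorname{Re}s\ge0$ and $s\ne0$. Hence

$$\operatorname{Re}a_\pm(s)>0,\qquad\operatorname{Re}\,(1-\phi_\pm(s))>0\qquad(\operatorname{Re}s\ge0,\ s\ne0).\tag{9}$$

Arguments of $a_\pm$ are taken in $(-\pi/2,\pi/2)$.

Adding *lockouts* $L_\pm\ge0$ means replacing $T_\pm$ by $L_\pm+T_\pm$. This multiplies $\phi_\pm$ by $e^{-sL_\pm}$ and adds $L_\pm$ to $m_\pm$. By (8), it leaves $a_\pm$ unchanged.

**Theorem IV.1.** *Assume (A), and let $G$ be the linearization at $\zeta=0$.*

*(i) If the law of $T_+$ is a translate of the law of $T_-$, or if one of the two laws is exponential, then $G$ is minimum phase.*

*(ii) The model with durations $L_\pm+T_\pm$ is weakly minimum phase for all $L_+,L_-\ge0$ if and only if, for every $\omega>0$,*

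$$\big|\arg a_+(j\omega)-\arg a_-(j\omega)\big|\le\arccos|\phi_+(j\omega)|+\arccos|\phi_-(j\omega)| .\tag{10}$$

*If (10) is strict for every $\omega>0$, then the model is minimum phase for all lockouts.*

For a nonlinear system, the counterpart of minimum phase is stability of the motion that remains when the output is prescribed. The next result establishes this for the model (1), far from equilibrium, for one class of pools. A pump in state $(\pm,\tau)$ is called *unlocked* if $\tau\ge L_\pm$.

**Theorem IV.2.** *Suppose that each duration is a lockout $L_\pm>0$ followed by an exponential time with rate $\lambda_\pm^0$. Then the design (4) is defined for all $\zeta\in\mathbb R$, and its linearization at every constant input is minimum phase. Moreover, the following hold for initial laws with bounded densities.*

*(i) Suppose that two solutions of (1), with bounded inputs $\zeta$ and $\zeta'$, have the same output. Then $\|\mu_t-\mu_t'\|_{\mathrm{TV}}$ decays exponentially, and so does $|\zeta_t-\zeta_t'|$ outside a null set of times.*

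*(ii) Suppose that $\mu_0$ has positive unlocked mass in both modes. Then there is exactly one continuous input for which $y_t\equiv y_0$. Under this input, $(\mu_t,\zeta_t)$ converges exponentially to the unique equilibrium with output $y_0$.*

*The rates of convergence may depend on the input bound in (i), and on $\mu_0$ in (ii).*

Before the proofs, we show that (10) can fail, even for nondecreasing switching rates. Drop the subscripts. Let $\sigma$ be the standard deviation of $T$, and $r^{(2)}(\tau)$ the second moment of the time remaining at age $\tau$. As $\omega\downarrow0$,

$$\arccos|\phi(j\omega)|=\sigma\omega+o(\omega),\qquad\arg a(j\omega)=\frac\pi2-u\,\omega+o(\omega),\qquad u=\frac{\mathsf E[r(T)r^{(2)}(T)]}{2\,\mathsf E[r(T)^2]} .$$

So (10) requires $|u_+-u_-|\le\sigma_++\sigma_-$.

Take $q_-\equiv1/\varepsilon$. Take $q_+=\varepsilon$ on $[0,1)$ and $q_+=1/\varepsilon$ afterwards, which describes a pump that is occasionally stopped early. For the on mode, the expectations in the numerator and denominator of $u$ are $\varepsilon/4+O(\varepsilon^2)$ and $\varepsilon/3+O(\varepsilon^2)$. Thus $u_+\to3/8$ as $\varepsilon\to0$, while $u_-$, $\sigma_+$ and $\sigma_-$ tend to zero. For small $\varepsilon$ and suitable lockouts, this pool has a zero in the open right half plane.

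### A. The transfer function

**Proposition IV.3.** *Under (A),*

$$G(s)=\frac{m_-a_+(s)[1-\phi_-(s)]+m_+a_-(s)[1-\phi_+(s)]}{m^2\,s\,[1-\phi_+(s)\phi_-(s)]} .\tag{11}$$

*This function is analytic on the closed right half plane, and $G(0)>0$.*

*Proof.* Put $\theta_+=\zeta-\Lambda_\zeta$ and $\theta_-=-\Lambda_\zeta$. The eigenvector equation in (4) becomes

$$\partial_\tau v(\pm,\tau)+q_\pm(\tau)[v(\mp,0)-v(\pm,\tau)]+\theta_\pm v(\pm,\tau)=0 .$$

For small $\zeta$ its bounded positive solution is $v(\pm,\tau)=v(\mp,0)\rho_\pm(-\theta_\pm,\tau)$. Evaluating at $\tau=0$ determines $\Lambda_\zeta$, and (4) gives the controlled rates:

$$\phi_+(-\theta_+)\phi_-(-\theta_-)=1,\qquad q_{\pm,\zeta}(\tau)=\frac{q_\pm(\tau)}{\rho_\pm(-\theta_\pm,\tau)} .\tag{12}$$

The first equation gives $\Lambda_0'=m_+/m$. By (A), the remaining time has an exponential moment that is bounded in $\tau$. Therefore, uniformly in $\tau$,

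$$q_{\pm,\zeta}=q_\pm\mp\zeta\,\frac{m_\mp}{m}\,q_\pm r_\pm+O(\zeta^2).$$

Thus $\mathcal D_\zeta-\mathcal D=\zeta\mathcal D_0'+O(\zeta^2)$ in operator norm on bounded functions. By Duhamel's formula the linearization has impulse response $\pi\mathcal D_0'P^t\mathcal U$. For $\operatorname{Re}s>0$ this gives $G(s)=\pi\mathcal D_0'R$, where $R=\int_0^\infty e^{-st}P^t\mathcal U\,dt$.

Conditioning on the first switch gives

$$R(+,\tau)=\frac{1-\rho_+(s,\tau)}s+\rho_+(s,\tau)R(-,0),\qquad R(-,\tau)=\rho_-(s,\tau)R(+,0).$$

Solving first at $\tau=0$, we find the change in $R$ caused by a switch:

$$R(\mp,0)-R(\pm,\tau)=\mp\,[1-\rho_\pm(s,\tau)]\,\frac{1-\phi_\mp}{s(1-\phi_+\phi_-)} .\tag{13}$$

The density of $\pi$ at $(\pm,\tau)$ is $\mathsf P\{T_\pm>\tau\}/m$, and $q_\pm(\tau)\mathsf P\{T_\pm>\tau\}$ is the density of $T_\pm$. Multiplying (13) by the derivative of the rate and integrating against $\pi$ gives (11).

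In the closed right half plane the denominator vanishes only at $s=0$. That singularity is removable, with

$$G(0)=\frac{m_-^2a_+'(0)+m_+^2a_-'(0)}{m^3},\qquad a_\pm'(0)=\mathsf E[r_\pm(T_\pm)^2]>0 .\qquad\square$$

### B. Location of the zeros

*Proof of Thm. IV.1.* If the laws are translates, then $a_+=a_-=a$. The numerator of (11) factors as

$$a\cdot\big[m_-(1-\phi_-)+m_+(1-\phi_+)\big].$$

If instead $T_-$ is exponential, then $a_-=m_-(1-\phi_-)$, and the numerator is

$$m_-(1-\phi_-)\cdot\big[a_++m_+(1-\phi_+)\big].$$

The case of exponential $T_+$ is symmetric. By (9), each factor has positive real part when $\operatorname{Re}s\ge0$ and $s\ne0$. Since $G(0)>0$, this proves (i).

For (ii), let $k=(m_-+L_-)/(m_++L_+)$. Up to a positive constant, the numerator of the model with lockouts is

$$N=A-e^{-sL_-}A_--e^{-sL_+}A_+,\qquad A=ka_++a_-,\quad A_-=ka_+\phi_-,\quad A_+=a_-\phi_+ .$$

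Fix $s=j\omega$ with $\omega>0$. Let $\Delta$ be the left side of (10), and put $\vartheta_\pm=\arccos|\phi_\pm|\in(0,\pi/2]$ and $x=k|a_+|/|a_-|$. Expanding both sides verifies that

$$\frac{|A|^2-(|A_-|+|A_+|)^2}{|a_-|^2}=(x\sin\vartheta_--\sin\vartheta_+)^2+2x\big[\cos\Delta-\cos(\vartheta_++\vartheta_-)\big].\tag{14}$$

*Sufficiency.* Let $\Psi=1-N/A$. It is analytic on the closed right half plane, by (9) and because $A$ has a simple zero at the origin. Also $\Psi(0)=1$.

By the Riemann–Lebesgue lemma, $\phi_\pm\to0$ and $a_\pm\to\mathsf E[r_\pm(T_\pm)]>0$ as $|s|\to\infty$ in this half plane. Hence $\Psi\to0$. By (10), (14) and conjugate symmetry, $|\Psi|\le1$ on the imaginary axis. The maximum principle gives $|\Psi|<1$ for $\operatorname{Re}s>0$, so $N$ has no zero there. If (10) is strict, then $|\Psi(j\omega)|<1$ for $\omega\ne0$ as well.

*Necessity.* Suppose that (10) fails at $\omega$. Choose $k>0$ so that $x\sin\vartheta_-=\sin\vartheta_+$, and evaluate $A$ and $A_\pm$ at $j\omega$ with this $k$. By (9) and (14), we have $0<|A|<|A_-|+|A_+|$. So there is $t>0$ with $|A|=e^{-kt}|A_-|+e^{-t}|A_+|$. We can then choose angles $\beta_\pm$ such that the entire function

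$$N_\infty(z)=A-e^{-kz}e^{j\beta_-}A_--e^{-z}e^{j\beta_+}A_+$$

vanishes at $z=t$. It is not identically zero, since it tends to $A$ as $z\to+\infty$.

Choose lockouts $L_+^n=n+O(1)$ and $L_-^n=kn+O(1)$ with $e^{-j\omega L_\pm^n}=e^{j\beta_\pm}$. The ratio of the mean durations tends to $k$. The corresponding numerators therefore satisfy $N_n(j\omega+z/n)\to N_\infty(z)$, locally uniformly on $\operatorname{Re}z>0$. By Hurwitz's theorem, $N_n$ has a zero with positive real part for all large $n$. It is a zero of the transfer function (11) for those lockouts. $\square$

Part (i) also survives one kind of heterogeneity. For a symmetric pool, (11) reduces to $G=a/[2m_+s(1+\phi_+)]$. Consider a finite mixture of symmetric pools whose durations differ only by lockouts. The factor $a/s$ is common to all of them, and each $1/(1+\phi_+)$ has positive real part. So the mixture is minimum phase.

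### C. Discrete time

In the model of [2], a pump in state $(\pm,i)$ moves to $(\mp,1)$ with probability $p_{\pm,i}$, and otherwise to $(\pm,i+1)$. The durations are bounded positive integers.

**Proposition IV.4.** *Suppose that the two duration laws are translates of each other and give positive probability to two consecutive integers. Then the linearization at $\zeta=0$ in [2] has no finite zero with $|z|\ge1$. This includes the symmetric model [2, eq. (35)].*

*Proof.* By [2, Prop. 2.4], the derivative of the transition matrix at $\zeta=0$ is $P_0(x,x')[H(x')-P_0H(x)]$, where $H-P_0H=\widetilde{\mathcal U}$. Put $w=1/z$ and $R=\sum_{t\ge0}w^tP_0^t\mathcal U$. For $|w|<1$ it follows that

$$G(z)=w\sum_x\pi(x)\operatorname{Cov}\big(H(X_1),R(X_1)\mid X_0=x\big).$$

Conditioning on the first switch shows that $R(\mp,1)-R(\pm,i+1)$ is given by (13) at $\tau=i$. Here $e^{-s}$ is replaced by $w$ in the transforms, and the factor $s$ by $1-w$. Letting $w\uparrow1$ gives the corresponding difference of $H$, which is $\mp r_\pm(i)m_\mp/m$.

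The covariance at $(\pm,i)$ is $p_{\pm,i}(1-p_{\pm,i})$ times the product of these two differences. Also $\pi(\pm,i)p_{\pm,i}=\mathsf P\{T_\pm=i\}/m$. Therefore

$$G(z)=\frac{w\,a\,[m_-(1-\phi_-)+m_+(1-\phi_+)]}{m^2(1-w)(1-\phi_+\phi_-)},\qquad a=\sum_{i:\,p_i<1}\mathsf P\{T=i\}(1-p_i)\,r(i)\,\mathsf E[1-w^{T-i}\mid T>i].$$

The function $a$ is the same for both modes, by translation invariance. For $|w|\le1$ and $w\ne1$, the assumption on consecutive integers gives $\operatorname{Re}a>0$ and $|\phi_\pm|<1$. So the formula extends to these points, and vanishes only at $w=0$. At $w=1$ its limit is positive. $\square$

### D. Nonlinear zero dynamics

We use an averaging argument that is standard in the study of consensus [13]. Put $L=\max(L_+,L_-)$.

**Lemma IV.5.** *Let $e$ be continuous on $[t_0-L,\infty)$ and locally absolutely continuous on $[t_0,\infty)$. Suppose that for almost every $t\ge t_0$,*

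$$\dot e(t)=\sum_\pm b_\pm(t)\,[e(t-L_\pm)-e(t)],\tag{15}$$

*where $b_\pm\ge0$ are locally bounded. Then $e$ stays within its range on $[t_0-L,t_0]$. If $b_++b_-\le K$, its oscillation over successive windows of length $L$ contracts by the factor $1-e^{-KL}$.*

*Proof.* Let $[\underline e,\overline e]$ be the initial range. While the delayed values are at most $\overline e$, we have $\frac d{dt}(\overline e-e)\ge-(b_++b_-)(\overline e-e)$. Induction over intervals of length $\min(L_+,L_-)$ gives

$$\overline e-e(t)\ge\exp\Big(-\int_{t_0}^t(b_++b_-)\Big)\,[\overline e-e(t_0)]\ge0 .$$

The same argument applies to $e-\underline e$. Adding the two bounds on $[t_0,t_0+L]$ gives the contraction, and the argument can be repeated from $t_0+L$. $\square$

*Proof of Thm. IV.2.* By (12), the controlled model has the same lockouts, and unlocked pumps switch at rates $\lambda_\pm(\zeta)=\lambda_\pm^0-\theta_\pm$. These are determined by

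$$\lambda_--\lambda_+=\lambda_-^0-\lambda_+^0+\zeta,\qquad\lambda_+\lambda_-\,e^{\lambda_+L_++\lambda_-L_-}=K_0,\tag{16}$$

where $K_0$ is the value of the product at $\zeta=0$. For each real $\zeta$ there is one positive solution. It is smooth, with $d\lambda_+/d\zeta<0<d\lambda_-/d\zeta$, and each rate ranges over $(0,\infty)$.

An exponential time with rate $\lambda$ has $a(s)=s/[\lambda(s+\lambda)]$. Hence $\arg a(j\omega)=\pi/2-\arccos|\phi(j\omega)|$ for $\omega>0$. So (10) is strict for any two rates, and every linearization is minimum phase.

Let $x_\pm(t)$ be the unlocked mass in mode $\pm$, and $J_\pm(t)$ the flow into that mode. For $t<0$, define $J_\pm(t)$ as the initial density at age $-t$. Then for $t\ge0$,

$$J_\mp=\lambda_\pm(\zeta_t)\,x_\pm,\qquad\dot x_\pm=J_\pm(t-L_\pm)-J_\mp(t),\qquad\dot y=J_+-J_- .\tag{17}$$

The total mass in mode $\pm$ is $x_\pm(t)+\int_{t-L_\pm}^tJ_\pm$.

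*Part (i).* Primes refer to the second solution. Since the outputs agree, the function $e(t)=\int_0^t(J_\pm-J_\pm')$ is the same for both signs. The masses in each mode also agree, so for $t\ge L$,

$$x_\pm-x_\pm'=e(t-L_\pm)-e(t).$$

For both signs and almost every $t$, (17) gives

$$\dot e=\lambda_\pm(\zeta_t)(x_\pm-x_\pm')+[\lambda_\pm(\zeta_t)-\lambda_\pm(\zeta_t')]\,x_\pm' .\tag{18}$$

The last term has opposite signs in the two equations, because $\lambda_+$ decreases and $\lambda_-$ increases. Hence $\dot e$ is a convex combination of the two first terms. This is (15), with $b_++b_-\le K$, where $K$ is an upper bound on the rates in both solutions. By Lemma IV.5, $x_\pm-x_\pm'$ and $\dot e$ decay exponentially. So do the last terms in (18).

Every pump is unlocked at some time in $[t-L,t]$. From the first such time it avoids switching until $t$ with probability at least $e^{-KL}$. Thus $x_+'+x_-'\ge e^{-KL}$ for $t\ge L$. The derivatives of $\lambda_\pm$ are bounded away from zero on bounded sets, so $\zeta_t-\zeta_t'$ decays exponentially.

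For $\tau\le t$, the density of $\mu_t$ at $(\pm,\tau)$ is $J_\pm(t-\tau)$ times the probability of no switch since time $t-\tau$. For $\tau\le t/2$, each factor differs between the two solutions by an amount that is exponentially small in $t$. Ages above $t/2$ carry exponentially small mass, because the rates are bounded below. This proves convergence in total variation.

*Part (ii).* A continuous input keeps $x_\pm$ positive. By (17), it holds the output constant if and only if $\lambda_-(\zeta_t)/\lambda_+(\zeta_t)=x_+/x_-$. This determines $\zeta_t$ as a smooth function of $(x_+,x_-)\in(0,\infty)^2$. By the method of steps, (17) then has a unique solution, which can be continued as long as $x_\pm$ stay bounded away from zero.

Let $J=\lambda_+x_+=\lambda_-x_-$ be the common flow for $t\ge0$. Differentiate both expressions. The terms containing $\dot\zeta$ again have opposite signs, so

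$$\dot J=\sum_\pm b_\pm(t)\,[J_\pm(t-L_\pm)-J(t)],\qquad b_\pm\ge0,\quad b_++b_-\le\max(\lambda_+,\lambda_-).\tag{19}$$

Since $x_\pm\le1$, we have $\lambda_\pm\ge J$. Put $\ell=\log(K_0/J^2)$. Then (16) gives $\lambda_\pm L_\pm\le\ell$, and (19) gives

$$\dot\ell\le\frac{2\ell}{\min(L_+,L_-)} .$$

On bounded time intervals, $J$ is therefore bounded below and $\lambda_\pm$ are bounded above. So $x_\pm=J/\lambda_\pm$ are bounded below, and the solution exists for all time.

For $t\ge L$, equation (19) has the form (15). Lemma IV.5 gives $J(t)\ge\min_{[0,L]}J>0$ for all $t$. Both rates are thus bounded away from zero, and so the input is bounded.

Finally, the equilibrium output under a constant input is

$$\frac{L_++1/\lambda_+}{L_++L_-+1/\lambda_++1/\lambda_-}.$$

This increases strictly from $0$ to $1$ as $\zeta$ ranges over $\mathbb R$. Exactly one equilibrium therefore has output $y_0\in(0,1)$. Apply (i) with this equilibrium as the second solution. $\square$

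## V. Conclusions

Optimality of the individual agents does not by itself make the aggregate minimum phase. For finite chains, the right half plane zeros are limited by the error in estimating the solution of Poisson's equation from past outputs. They are absent for all utilities exactly when variances decay convexly. In the symmetric pool model they are absent because the numerator of the transfer function is a product of two factors with positive real part.

Several questions remain. A constant input tilts the two duration laws in opposite directions, so Thm. IV.1(i) concerns the nominal equilibrium only. Exponential times with lockouts satisfy (10) at every input. Does the same hold for gamma laws with shape at least one, or for sums of independent exponential times? The asymmetric numerical models in [2] are not covered by Prop. IV.4.

It would also be useful to extend Thm. IV.2 to thermostatic loads. In those models successive durations are dependent, and part of the dynamics cannot be controlled.
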